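\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Confidence Masking Provably Helps:\\ Tight Convergence Rates for CAdam and a Separation from Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CAdam modifies Adam by skipping every coordinate in which the momentum and the gradient disagree in sign. Its known guarantee, for exact gradients and generalized smoothness, requires $1-\beta_1=\mathcal O(\gamma^2)$ and reaches gradient norm $\gamma$ in $\mathcal O(\gamma^{-4})$ iterations at best. Whether the mask gives any advantage in complexity over Adam was left open. We determine the worst-case complexity of CAdam for every $\beta_1\in[0,1)$: it is $\Theta(\min\{(1-\beta_1)^{-2/3}\gamma^{-2},\gamma^{-6}\})$. The upper bound is dimension-free, allows quadratic growth of the Hessian in the gradient norm, and holds at a learning rate that need not shrink with $\gamma$ or $1-\beta_1$. Adam, in contrast, needs $\Omega(\min\{(1-\beta_1)^{-1}\gamma^{-2},e^{c/\gamma^2}\})$ iterations for every choice of its other hyperparameters. When $1-\beta_1\asymp\gamma^2$, CAdam therefore takes $\Theta(\gamma^{-10/3})$ iterations and Adam takes $\Omega(\gamma^{-4})$. The upper bound extends to shifting objectives and inexact gradients.
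\end{abstract}

\section{Introduction}

Adam~\cite{adam} moves along an average of roughly the last $N=1/(1-\beta_1)$ gradients. A long average suppresses noise, but it keeps pointing in an old direction after the gradient has turned. Wang et al.~\cite{cadam} proposed CAdam to deal with such stale momentum in online learning: a coordinate moves only if its momentum and its current gradient have the same sign. Liang et al.~\cite{cautious} introduced the same mask concurrently.

The convergence theorem of \cite{cadam} treats exact gradients of a $(\rho,L_0,L_\rho)$-smooth function with $\rho<2$. It assumes $N\gtrsim\gamma^{-2}$ and a learning rate $\mathcal O(1/N)$, and brings the average squared gradient below $\gamma^2$ in $\mathcal O(N^2+N\gamma^{-2})$ iterations. Its authors name two limitations: the theorem does not show that CAdam is better than Adam, and it does not allow stochastic gradients.

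For Adam itself, the deterministic argument in \cite[Section 5.3]{li} gives $\mathcal O(N\gamma^{-2})$ iterations. The power of $\gamma$ is optimal among dimension-free first-order methods~\cite{carmon}, and the two optimizers coincide at $\beta_1=0$. The quantity to compare is thus the dependence on $N$, which measures the cost of stale momentum. To our knowledge, no earlier bound in this setting, for either optimizer, is sublinear in $N$. We show that the mask lowers this cost to exactly $N^{2/3}$.

\begin{table}[h]
\centering
\caption{Worst-case iterations needed to reach gradient norm $\gamma$, with the problem constants and $\epsilon$ fixed. The lower bounds hold for all $\alpha,\epsilon>0$ and all $\beta_2$.}
\label{tab}
\begin{tabular}{lccc}
\toprule
Momentum & CAdam in \cite{cadam} & CAdam, this paper & Adam, this paper\\
\midrule
$1\le N\ll\gamma^{-2}$ & not covered & $\Theta(N^{2/3}\gamma^{-2})$ & $\Omega(N\gamma^{-2})$\\
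$N\asymp\gamma^{-2}$ & $\mathcal O(\gamma^{-4})$ & $\Theta(\gamma^{-10/3})$ & $\Omega(\gamma^{-4})$\\
worst $\beta_1\in[0,1)$ & no finite bound & $\Theta(\gamma^{-6})$ & $\exp(\Omega(\gamma^{-2}))$\\
\bottomrule
\end{tabular}
\end{table}

The paper makes three contributions (see Table~\ref{tab}).
\begin{enumerate}
\item We prove the rate $\mathcal O(\min\{T,N\}^{2/3}/T)$ for the average squared gradient of CAdam. It covers all $\beta_1,\beta_2\in[0,1)$, the AMSGrad option, and all $\rho\le2$.
\item We prove a matching lower bound for CAdam and a larger lower bound for Adam. This settles the question of strict superiority raised in \cite{cadam}, in the sense of worst-case complexity at equal momentum.
\item We extend the upper bound to changing objectives and arbitrary gradient errors. A guarantee for mini-batch gradients of finite variance follows.
\end{enumerate}

\section{Details of the CAdam Optimizer}

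\textbf{Notations} Start from $x_1\in\mathbb R^d$ and $m_0=v_0=0$, and fix $\alpha,\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$. Operations on vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm.
\begin{description}
\item[- $g_t$:] The vector received at $x_t$. Unless stated otherwise, $g_t=\nabla f(x_t)$.
\item[- $m_t,v_t$:] The moments $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$.
\item[- $\hat m_t,\hat v_t$:] The corrected moments $m_t/(1-\beta_1^t)$ and $v_t/(1-\beta_2^t)$.
\item[- $h_t$:] The step sizes $\alpha/(\sqrt{w_t}+\epsilon)$, where $w_t=\hat v_t$, or $w_t=\max_{s\le t}\hat v_s$ under the AMSGrad option~\cite{amsgrad}.
\item[- $\eta,N,N_t$:] The abbreviations $\eta=\alpha/\epsilon$, $N=1/(1-\beta_1)$ and $N_t=\min\{t,N\}$.
\item[- $c,C$:] Positive numerical constants, which may change between occurrences.
\end{description}
We analyze the algorithm of \cite{cadam} without modification:
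\begin{equation}
x_{t+1}=x_t-h_t\odot\hat m_t\odot\mathbb I(m_t\odot g_t>0).
\end{equation}
Adam is the same recursion without the indicator.

\medskip\noindent
\textbf{Comparison with Adam} The following heuristic explains the exponents and is not used in the proofs. Let $f$ be $1$-smooth and $h_t\approx1$. Suppose that one partial derivative oscillates with amplitude $\gamma$ and period $k\ll N$, so that its momentum has size $\gamma k/N$. Adam moves downhill and uphill almost equally in this coordinate, and its net gain per step is about $\gamma^2(k/N)^2$. CAdam omits the uphill moves and gains about $\gamma^2k/N$. For the gradient to oscillate this fast, the iterate must also travel at speed $\gamma/k$, which yields a gain of $\gamma^2/k^2$ for either method. Minimizing the total gain over $k$ gives $\gamma^2/N$ for Adam and $\gamma^2/N^{2/3}$ for CAdam.

\section{Convergence Analysis}

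We minimize a possibly non-convex function $f$ under two conditions.

\begin{assumption}\label{a1}
The domain of $f$ is open in $\mathbb R^d$, $f$ is differentiable there, its sublevel sets are closed, and $f^*=\inf f$ is finite. We fix $\Delta_1>0$ with $f(x_1)-f^*\le\Delta_1$.
\end{assumption}

\begin{assumption}\label{a2}
The gradient is locally Lipschitz and $\|\nabla^2f(x)\|\le\ell(\|\nabla f(x)\|)$ almost everywhere, where $\ell(u)=L_0+L_\rho u^\rho$ with $L_0>0$, $L_\rho\ge0$ and $0\le\rho\le2$.
\end{assumption}

These are the conditions of \cite{cadam,li}, where local Lipschitz continuity is implicit, with the endpoint $\rho=2$ added. Call a pair $(G,L)$ \emph{admissible at level $F$} if, whenever $f(x)-f^*\le F$ and $\|y-x\|\le G/L$,
\[
\|\nabla f(x)\|\le G,\qquad y\in\operatorname{dom}f,\qquad \|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|.
\]
Lemma~\ref{lem:local} shows that a pair is admissible as soon as
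\begin{equation}\label{eq:GL}
\int_0^G\frac{u\,du}{\ell(u)}\ge F\qquad\text{and}\qquad L\ge\ell(2G).
\end{equation}
Such a pair exists for every $\rho\le2$. For an $L$-smooth function, one can take $G=\sqrt{2LF}$. Put
\[
\kappa=1+\frac{2G}{\epsilon},\qquad
\chi=\begin{cases}2&\text{if $\beta_2\ge\beta_1$ or the AMSGrad option is used},\\ \kappa&\text{otherwise}.\end{cases}
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{a1} and~\ref{a2}, let $(G,L)$ be admissible at level $\Delta_1$. For all $\beta_1,\beta_2\in[0,1)$, all $\alpha\le\epsilon/(4\chi L)$ and all $T\ge1$, CAdam satisfies
\begin{equation}\label{eq:upper}
\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2\le\frac{2^{10}\kappa\Delta_1}{\eta T}\Big[1+(\eta LN_T)^{2/3}\Big].
\end{equation}
For $\alpha=\epsilon/(4\chi L)$, the right side is at most $2^{13}\kappa\chi L\Delta_1N_T^{2/3}/T$.
\end{theorem}

Write $R=L\Delta_1/\gamma^2$ and assume $R\ge1$. The average squared gradient is then at most $\gamma^2$ after
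\begin{equation}\label{eq:complexity}
T=\mathcal O\big(\min\{N^{2/3}R,\ R^3\}\big)
\end{equation}
iterations. The hidden constant depends only on $\kappa$, and is numerical if $\epsilon\ge G$. The hyperparameters do not depend on $T$, so \eqref{eq:upper} also shows that $\sum_t\|\nabla f(x_t)\|^2<\infty$ and $\nabla f(x_t)\to0$.

For $\gamma\le1$, Theorem~\ref{thm:upper} contains the theorem of \cite{cadam}. The constants used there satisfy \eqref{eq:GL} and $G\ge2\epsilon$. The hyperparameters satisfy $N\ge G/\epsilon$ and $\eta LN\le c_2$ for a small constant $c_2$. Our condition on $\alpha$ therefore holds, and \eqref{eq:upper} reduces to their bound $CG\Delta_1/(\alpha T)$. The faster rate comes from the range $\eta L\gg1/N$, which their analysis excludes.

The next theorem shows that the rate is sharp, even for the best iterate, and that Adam cannot attain it.

\begin{theorem}[Lower bounds]\label{thm:lower}
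Fix any $L,\Delta_1,\alpha,\epsilon>0$, $\beta_1,\beta_2\in[0,1)$ and $T\ge1$, with or without the AMSGrad option. For each of the two optimizers, there are a dimension $d$ and a function $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and $f(0)-f^*\le\Delta_1$ such that the run from $x_1=0$ obeys the following bounds.
\begin{enumerate}
\item[(a)] For CAdam, both
\begin{align}
\min_{t\le T}\|\nabla f(x_t)\|^2&\ge c\,\frac{L\Delta_1N_T^{2/3}}{T},\label{eq:low1}\\
\min_{t\le T}\|\nabla f(x_t)\|^2&\ge c\min\Big\{L\Delta_1,\ \frac{\Delta_1}{\eta T}\big[1+(\eta LN_T)^{2/3}\big]\Big\}.\label{eq:low2}
\end{align}
\item[(b)] For Adam,
\begin{equation}\label{eq:low3}
\min_{t\le T}\|\nabla f(x_t)\|^2\ge\frac{cL\Delta_1}{T/N+\log(eT)}.
\end{equation}
\end{enumerate}
\end{theorem}

With $L=L_0$, these functions satisfy Assumptions~\ref{a1} and~\ref{a2} for any $\rho$ and $L_\rho$. By \eqref{eq:low1}, the dependence of \eqref{eq:complexity} on $N$ and $\gamma$ is optimal. On $L$-smooth functions, \eqref{eq:low2} matches \eqref{eq:upper} up to a factor $C\kappa$ at each permitted learning rate, apart from the trivial cap of order $L\Delta_1$. By \eqref{eq:low3}, Adam needs
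\[
T\ge\min\{cNR/2,\ e^{cR/2-1}\}
\]
iterations in the worst case. For large $R$ and $N\le R^3$, this exceeds \eqref{eq:complexity} by a factor of order $N^{1/3}$. As $\beta_1\to1$, the gap becomes exponential in $R$.

The factor $\kappa$ is large when $\epsilon$ is small. In the usual case $\beta_2\ge\beta_1$, it can be moved into a term that does not depend on the accuracy.

\begin{corollary}\label{cor:eps}
In Theorem~\ref{thm:upper}, let $\beta_2\ge\beta_1$ and $\alpha=\epsilon/(8L)$, without the AMSGrad option. For every $\gamma>0$,
\[
\#\{t\ge1:\|\nabla f(x_t)\|>\gamma\}\le\frac{CN^{2/3}L\Delta_1}{\gamma^2}+\frac{C\kappa NL\Delta_1}{(1-\beta_2)\epsilon^2}.
\]
\end{corollary}

On $L$-smooth functions, the leading term as $\gamma\to0$ thus matches the lower bound up to a numerical constant for every $\epsilon>0$.

\medskip\noindent
\textbf{Distribution Shift and Noise} Let $f_1,\dots,f_T$ satisfy Assumptions~\ref{a1} and~\ref{a2} on a common domain, normalized so that $\inf f_t=0$. The optimizer receives $g_t=\nabla f_t(x_t)+\xi_t$, where the errors $\xi_t$ may be biased or adversarial. Define
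\[
V=\sum_{t<T}\sup_x\big(f_{t+1}(x)-f_t(x)\big)_+,\quad
\Gamma=\sum_{t<T}\sup_x\|\nabla f_{t+1}(x)-\nabla f_t(x)\|^2,\quad
E=\sum_{t\le T}\|\xi_t\|^2.
\]

\begin{theorem}\label{thm:online}
Let $(G,L)$ be admissible at level $F$ for every $f_t$, and suppose that
\begin{equation}\label{eq:budget}
\max_{t\le T}\|\xi_t\|\le G,\qquad f_1(x_1)+V+(\Gamma+E)/L\le F.
\end{equation}
Then, for all $\beta_1,\beta_2\in[0,1)$, CAdam with $\alpha=\epsilon/(4\chi L)$ satisfies
\[
\sum_{t=1}^T\|\nabla f_t(x_t)\|^2\le C\kappa\chi\,N_T^{2/3}LF.
\]
\end{theorem}

If all $f_t$ are $L$-smooth and $G$-Lipschitz on $\mathbb R^d$, then $(G,L)$ is admissible at every level, and the bound is linear in $V$, $\Gamma$ and $E$.

For a fixed objective and mini-batches of size $B$, assume that the conditional expectation of $\|\xi_t\|^2$ is at most $\sigma^2/B$, and set $\xi_t=0$ should the run leave the domain. Take $F=2\Delta_1$ and
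\[
B\ge\frac{T\sigma^2}{\delta\min\{G^2,L\Delta_1\}}.
\]
By Markov's inequality, $E\le\min\{G^2,L\Delta_1\}$ with probability at least $1-\delta$, and this implies \eqref{eq:budget}. The iteration bound \eqref{eq:complexity} then continues to hold. For fixed $\beta_1$ and $\delta$, the number of samples is $\mathcal O(\gamma^{-4})$, the optimal order in $\gamma$~\cite{arjevani}.

\section{Related Work}

\paragraph{Masked Optimizers}
The closest result is the theorem of \cite{cadam}, whose proof shows that masking does not enlarge the momentum error in the analysis of \cite{li}. Liang et al.~\cite{cautious} show that the mask preserves Hamiltonian descent and compare a single masked step with an unmasked one. They observe that a masked coordinate cannot stay frozen, since its momentum keeps accumulating the gradient, and they list a strict improvement in rate as future work. Our key estimate, Lemma~\ref{lem:align}, makes their observation quantitative. MGUP~\cite{mgup} obtains stochastic guarantees by keeping a positive step in every coordinate, and gives a noisy example on which the hard mask fails. AGAM~\cite{agam} uses a continuous gate and has an $\mathcal O(1/T)$ bound for exact gradients at fixed momentum.

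\paragraph{Convergence of Adam}
Localization to a sublevel set under generalized smoothness comes from Li et al.~\cite{li,li2}, and integrals related to \eqref{eq:GL} are used by Tyurin~\cite{tyurin}. B.~Wang et al.~\cite{bwang} prove an $\mathcal O(\gamma^{-2})$ deterministic bound at fixed momentum for a version of Adam with a scalar step size and $\epsilon=0$. They use a heavy-ball energy function, and Lemma~\ref{lem:step} is a coordinatewise, bias-corrected form of that argument. More recent work treats Adam under generalized smoothness with second-moment noise conditions~\cite{jin} and under distribution shift~\cite{sahu}. These results concern the unmasked method.

\paragraph{Lower Bounds}
Prescribing a trajectory and then fitting a smooth function to it is an established technique, used for SGD by Drori and Shamir~\cite{drori}. We use the extension formula of Azagra, Le Gruyer and Mudarra~\cite{azagra}. Rotating trajectories appear in the heavy-ball counterexamples of Goujaud, Taylor and Dieuleveut~\cite{goujaud}. In our construction the gradient rotates while a third coordinate advances, at a speed that depends on whether the mask is present.

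\section{Conclusion}

With momentum memory $N$, the worst-case complexity of CAdam is $\Theta(\min\{N^{2/3}\gamma^{-2},\gamma^{-6}\})$. Adam pays at least the full factor $N$ until its complexity is exponential in $\gamma^{-2}$. The confidence mask therefore provably reduces the cost of stale momentum, and the upper bound persists under shifts and gradient errors.

\appendix

\section{Limitation}

The separation compares dimension-free worst-case guarantees at the same $\beta_1$ and with constant learning rates. The hard functions depend on the hyperparameters and on $T$, so it does not say that CAdam wins on every objective. Nor does it say that large momentum beats $\beta_1=0$ for exact gradients. We do not claim that the dependence on $\kappa$ or $L_\rho$ is optimal. The stochastic guarantee needs a batch size that grows with the accuracy.

\section{Proof for Non-convex Optimization}

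Throughout, let
\[
n_t=\sum_{s=0}^{t-1}\beta_1^s,\qquad S_t=n_t\hat m_t,\qquad r_t=x_{t+1}-x_t,
\]
with $n_0=0$ and $S_0=\hat m_0=0$. Then
\begin{equation}\label{eq:rec}
S_t=\beta_1S_{t-1}+g_t,\qquad g_t=n_t\hat m_t-(n_t-1)\hat m_{t-1}.
\end{equation}
Since $n_t=N(1-\beta_1^t)\ge N(1-e^{-t/N})$, we also have
\begin{equation}\label{eq:n}
N_t/2\le n_t\le N_t,\qquad n_t\le n_{t+1}\le n_t+1.
\end{equation}
The proof works with three sums:
\[
A_j=\sum_{t\le j}\sum_ih_{t,i}(\hat m_{t,i}g_{t,i})_+,\qquad
P=\sum_{t\le T}\sum_i(\hat m_{t,i}g_{t,i})_+,\qquad
D=\sum_{t<T}\|g_{t+1}-g_t\|^2.
\]
Because of the mask, $A_j=-\sum_{t\le j}\langle g_t,r_t\rangle$. We first bound these sums by the available decrease in the objective, and then bound the gradients in terms of $P$ and $D$.

\begin{lemma}\label{lem:local}
Under Assumptions~\ref{a1} and~\ref{a2}, every pair satisfying \eqref{eq:GL} is admissible at level $F>0$.
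\end{lemma}

\begin{proof}
On a ball in the domain where $\|\nabla f\|\le u$, the gradient is $\ell(u)$-Lipschitz. Apply this to small balls along a unit-speed $C^1$ curve $x(s)$ in the domain. It follows that $q(s)=\|\nabla f(x(s))\|$ is locally Lipschitz and $|q'|\le\ell(q)$ almost everywhere.

Let $f(x)-f^*\le F$ and $\nabla f(x)\ne0$. Solve $x'=-\nabla f(x)/\|\nabla f(x)\|$ from this point, on the maximal interval $[0,s^*)$ within the open set where $\nabla f\ne0$. We claim that $\inf q=0$. Otherwise $s^*<\infty$, since $\frac{d}{ds}f(x(s))=-q(s)$ and $f$ is bounded below. The curve then has a limit, which lies in the domain by closedness and has nonzero gradient. This contradicts maximality.

For $\Psi(u)=\int_0^uw\,dw/\ell(w)$ we have $\frac{d}{ds}\Psi(q)\ge-q$ almost everywhere. Hence $\Psi(q(0))\le\Psi(q(s))+f(x)-f^*$. Taking the infimum over $s$ gives $\Psi(\|\nabla f(x)\|)\le F$, so $\|\nabla f(x)\|\le G$.

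Now follow a ray from any $x$ with $\|\nabla f(x)\|\le G$. As long as $q\le2G$, we have $q(s)\le G+Ls$. Thus $q\le2G$ up to distance $G/L$, or up to the first exit from the domain if that comes earlier. The function is bounded on this segment, so closedness rules out an exit at distance at most $G/L$. On the segment, the gradient is Lipschitz with constant $\ell(2G)\le L$.
\end{proof}

\begin{lemma}\label{lem:step}
If $\|g_t\|\le2G$ for $t\le j$, then $\eta/\kappa\le h_{t,i}\le\eta$ for $t\le j$, and
\[
\sum_{t\le j}\|r_t\|^2\le2\chi\eta A_j.
\]
If $\beta_2\ge\beta_1$, then also $\sum_{t\le j}\sum_ih_{t,i}|\hat m_{t,i}g_{t,i}|\le2A_j$.
\end{lemma}

\begin{proof}
The bounds on $h_t$ hold because $\hat v_t$ is a convex combination of $g_1^2,\dots,g_t^2$. Fix a coordinate and omit its index. By \eqref{eq:rec} and Young's inequality,
\[
2\hat m_tg_t\ge(n_t+1)\hat m_t^2-(n_t-1)\hat m_{t-1}^2.
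\]
For any positive weights $a_t$, it follows that
\begin{equation}\label{eq:weights}
2\sum_{t\le j}a_t\hat m_tg_t\ge\sum_{t<j}\big[(n_t+1)a_t-(n_{t+1}-1)a_{t+1}\big]\hat m_t^2+(n_j+1)a_j\hat m_j^2.
\end{equation}
For $a_t=1$, every coefficient on the right is at least $1$. Therefore
\[
\sum_{t\le j} r_t^2\le\eta^2\sum_{t\le j}\hat m_t^2\le2\eta^2\sum_{t\le j}(\hat m_tg_t)_+\le2\kappa\eta\sum_{t\le j} h_t(\hat m_tg_t)_+.
\]
Summing over coordinates settles the case $\chi=\kappa$.

Now let $\beta_2\ge\beta_1$ and put $q=(1-1/n_{t+1})^{1/2}\le1$. With $n'=\sum_{s=0}^t\beta_2^s\ge n_{t+1}$, we have $\hat v_{t+1}\ge(1-1/n')\hat v_t\ge q^2\hat v_t$. Hence $qh_{t+1}\le h_t$. Under the AMSGrad option this inequality holds for every $\beta_2$, since $h_t$ is non-increasing. In both cases,
\[
(n_{t+1}-1)h_{t+1}=n_{t+1}q^2h_{t+1}\le\sqrt{n_{t+1}(n_{t+1}-1)}\,h_t\le(n_t+\tfrac12)h_t.
\]
Taking $a_t=h_t$ in \eqref{eq:weights} gives $\sum h_t\hat m_t^2\le4\sum h_t\hat m_tg_t$. Since $r_t^2\le\eta h_t\hat m_t^2$, the case $\chi=2$ follows. The same inequality shows that $\sum h_t\hat m_tg_t\ge0$. The negative terms of this sum are thus dominated by the positive ones, which is the last claim.
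\end{proof}

\begin{lemma}\label{lem:energy}
Let $(G,L)$ be admissible at level $F$ for every $f_t$. Assume \eqref{eq:budget} and $\eta\le1/(4\chi L)$. Then all iterates lie in the domain, $f_t(x_t)\le F$ and $\|r_t\|\le G/L$ for $t\le T$, and
\[
A_T\le2F,\qquad P\le\frac{2\kappa F}{\eta},\qquad\sum_{t\le T}\|r_t\|^2\le4\chi\eta F.
\]
\end{lemma}

\begin{proof}
Set $f_{T+1}=f_T$. Suppose that $f_t(x_t)\le F$ for all $t\le j$, which is true for $j=1$. For these $t$ we have $\|g_t\|\le2G$. Hence $\|\hat m_t\|\le2G$ and $\|r_t\|\le2\eta G\le G/L$. In particular, $x_{j+1}$ lies in the domain, and
\begin{align*}
f_{j+1}(x_{j+1})
&\overset{\textbf{(I)}}{\le}f_1(x_1)+V+\sum_{t\le j}\Big(\langle g_t-\xi_t,r_t\rangle+\frac L2\|r_t\|^2\Big)\\
&\overset{\textbf{(II)}}{\le}f_1(x_1)+V+\frac{E}{2L}-A_j+L\sum_{t\le j}\|r_t\|^2\\
&\overset{\textbf{(III)}}{\le}F-\frac12A_j.
\end{align*}
Here:
\begin{itemize}
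\item \textbf{(I)} integrates the gradient estimate from admissibility along each step, and charges the changes of objective to $V$.
\item \textbf{(II)} uses $-\langle\xi_t,r_t\rangle\le\|\xi_t\|^2/(2L)+L\|r_t\|^2/2$.
\item \textbf{(III)} uses \eqref{eq:budget}, Lemma~\ref{lem:step} and $2\chi\eta L\le1/2$.
\end{itemize}
Since $A_j\ge0$, the induction continues. At $j=T$, non-negativity of $f_T$ gives $A_T\le2F$. The other two bounds follow from Lemma~\ref{lem:step}.
\end{proof}

The next lemma is the source of the exponent $2/3$. It holds for an arbitrary sequence of vectors. Its proof uses a splitting into short intervals, as in proofs of Gagliardo--Nirenberg inequalities.

\begin{lemma}[Alignment inequality]\label{lem:align}
Let $g_1,\dots,g_T\in\mathbb R^d$.
\begin{enumerate}
\item[(a)] If $1\le k\le N$ is an integer and $I$ is a block of $2k$ consecutive times, then
\[
\sum_{t\in I}\|g_t\|^2\le\frac{16}{k}\sum_{t\in I}\sum_i|S_{t,i}g_{t,i}|+16k^2\sum_{t,t+1\in I}\|g_{t+1}-g_t\|^2.
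\]
\item[(b)] $\displaystyle\sum_{t\le T}\|g_t\|^2\le256\Big(P+(N_TP)^{2/3}D^{1/3}\Big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) It suffices to treat one coordinate. Let $M=\max_I|g_t|$ and $D_I=\sum_{t,t+1\in I}(g_{t+1}-g_t)^2$. After changing the sign of the whole sequence if necessary, some $g_t$ with $t\in I$ equals $M$.

Suppose first that $g_s<M/2$ for some $s\in I$. By Cauchy--Schwarz, $M^2/4\le2kD_I$. Hence $\sum_Ig_t^2\le2kM^2\le16k^2D_I$.

Otherwise $g_t\ge M/2$ throughout $I$. For each $s$ in the first half of $I$, \eqref{eq:rec} and \eqref{eq:n} give
\[
|S_{s+k}|+|S_s|\ge S_{s+k}-\beta_1^kS_s=\sum_{j=1}^k\beta_1^{k-j}g_{s+j}\ge\frac{n_kM}{2}\ge\frac{kM}{4}.
\]
The $k$ pairs $\{s,s+k\}$ partition $I$. Therefore $\sum_I|S_tg_t|\ge k^2M^2/8\ge(k/16)\sum_Ig_t^2$.

(b) Sum the identity $2\langle S_t,g_t\rangle=\|S_t\|^2-\beta_1^2\|S_{t-1}\|^2+\|g_t\|^2$ over $t\le T$. This gives
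\begin{equation}\label{eq:crude}
\sum_{t\le T}\|g_t\|^2\le2\sum_{t\le T}\langle S_t,g_t\rangle\le2N_TP.
\end{equation}
In particular, $\sum_{t,i}S_{t,i}g_{t,i}\ge0$, and so $\sum_{t,i}|S_{t,i}g_{t,i}|\le2N_TP$.

We claim that, for every real $0<W\le N_T/2$,
\begin{equation}\label{eq:W}
\sum_{t\le T}\|g_t\|^2\le\frac{128N_TP}{W}+32W^2D.
\end{equation}
For $W<1$, this follows from \eqref{eq:crude}. For $W\ge1$, put $k=\lfloor W\rfloor\ge W/2$. Since $2k\le T$, we can cover $\{1,\dots,T\}$ by blocks of length $2k$ contained in it, using each time at most twice. Summing (a) over these blocks gives \eqref{eq:W}.

If $P=0$, then (b) follows from \eqref{eq:crude}. Otherwise, apply \eqref{eq:W} with $W=\min\{N_T/2,(N_TP/D)^{1/3}\}$, where the second entry is infinite if $D=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:energy} with $f_t=f-f^*$, $\xi_t=0$ and $F=\Delta_1$. Together with admissibility, it gives
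\[
P\le2\kappa\Delta_1/\eta,\qquad D\le L^2\sum_{t\le T}\|r_t\|^2\le4\chi\eta L^2\Delta_1.
\]
By Lemma~\ref{lem:align}(b),
\[
\sum_{t\le T}\|\nabla f(x_t)\|^2\le\frac{512\kappa\Delta_1}{\eta}\Big[1+(2\chi/\kappa)^{1/3}(\eta LN_T)^{2/3}\Big].
\]
Since $2\chi/\kappa\le4$, this proves \eqref{eq:upper}. For $\eta=1/(4\chi L)$, the bracket in \eqref{eq:upper} is at most $2N_T^{2/3}$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eps}]
Theorem~\ref{thm:upper} gives $Q:=\sum_{t\ge1}\|g_t\|^2\le C\kappa N^{2/3}L\Delta_1$. Moreover,
\[
\sum_{t\ge1}\|\hat v_t\|_1\le\frac{1}{1-\beta_2}\sum_{t\ge1}\|v_t\|_1=\frac{Q}{1-\beta_2}.
\]
Partition the positive integers into blocks of length $2k$, where $k=\lfloor N^{1/3}\rfloor$. Call a block bad if it contains a time with $\|\hat v_t\|_1>\epsilon^2$, and good otherwise. The bad blocks contain at most $2kQ/((1-\beta_2)\epsilon^2)$ times in total. This accounts for the second term of the corollary.

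On good blocks, $h_{t,i}\ge\eta/2=1/(16L)$. Letting $T\to\infty$ in Lemmas~\ref{lem:step} and~\ref{lem:energy} gives
\[
\sum_{t,i}h_{t,i}|\hat m_{t,i}g_{t,i}|\le4\Delta_1,\qquad\sum_t\|g_{t+1}-g_t\|^2\le L\Delta_1.
\]
Summing Lemma~\ref{lem:align}(a) over the good blocks, we obtain
\[
\sum_{t\text{ in good blocks}}\|g_t\|^2\le\frac{16}{k}\cdot64NL\Delta_1+16k^2L\Delta_1\le CN^{2/3}L\Delta_1.
\]
Hence at most $CN^{2/3}L\Delta_1/\gamma^2$ of these times have $\|g_t\|>\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Lemma~\ref{lem:energy} gives $P\le8\kappa\chi LF$ and $\sum_t\|r_t\|^2\le F/L$. Decompose
\[
g_{t+1}-g_t=(\nabla f_{t+1}-\nabla f_t)(x_{t+1})+\big(\nabla f_t(x_{t+1})-\nabla f_t(x_t)\big)+\xi_{t+1}-\xi_t.
\]
Then $D\le4(\Gamma+LF+2E)\le12LF$. Lemma~\ref{lem:align}(b) yields $\sum_t\|g_t\|^2\le C\kappa\chi N_T^{2/3}LF$. Finally, $\sum_t\|\nabla f_t(x_t)\|^2\le2\sum_t\|g_t\|^2+2E$ and $E\le LF$.
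\end{proof}

\section{Proof of the Lower Bounds}

We prescribe the gradients, compute the resulting iterates, and then fit a function to them. The last step uses a known extension result~\cite{azagra,drori}, whose short proof we include.

\begin{lemma}\label{lem:extend}
Suppose that finitely many triples $(z_t,\phi_t,b_t)\in\mathbb R^3\times\mathbb R\times\mathbb R^3$ satisfy, for all $s$ and $t$,
\[
\|b_s-b_t\|\le\frac L8\|z_s-z_t\|,\qquad|\phi_s-\phi_t-\langle b_t,z_s-z_t\rangle|\le\frac L8\|z_s-z_t\|^2.
\]
Then some $\varphi:\mathbb R^3\to\mathbb R$ with $L$-Lipschitz gradient satisfies $\varphi(z_t)=\phi_t$, $\nabla\varphi(z_t)=b_t$ and
\[
\inf\varphi\ge\underline\phi:=\min_t\Big(\phi_t-\frac{\|b_t\|^2}{2L}\Big).
\]
\end{lemma}

\begin{proof}
Let $q_t^\pm(z)=\phi_t+\langle b_t,z-z_t\rangle\pm\frac L2\|z-z_t\|^2$. With $a=\|z-z_s\|$ and $a'=\|z-z_t\|$, the hypotheses give
\[
\big[\phi_s-\phi_t-\langle b_t,z_s-z_t\rangle\big]+\langle b_s-b_t,z-z_s\rangle\le\frac L4(a+a')^2\le\frac L2(a^2+a'^2).
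\]
This says that $q_s^-\le q_t^+$ for all $s,t$.

Let $\psi$ be the closed convex envelope of $H=\min_tq_t^++\frac L2\|\cdot\|^2$. Its conjugate is a maximum of quadratics with Hessian $(2L)^{-1}I$, and is therefore $(2L)^{-1}$-strongly convex. Thus $\psi$ is convex with $2L$-Lipschitz gradient, and $\varphi=\psi-\frac L2\|\cdot\|^2$ has $L$-Lipschitz gradient.

Each $q_s^-+\frac L2\|\cdot\|^2$ is an affine minorant of $H$. Hence $q_s^-\le\varphi\le q_s^+$, which fixes the value and the gradient at $z_s$. Also, $\underline\phi+\frac L2\|\cdot\|^2$ is a convex minorant of $H$, so $\varphi\ge\underline\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\lambda=\eta L/960$.

\medskip\noindent
\textbf{Step 1: Large learning rates.}
Let $\lambda>1$. Set $\zeta^2=L\Delta_1/2$, choose $d\ge\zeta^2/\epsilon^2$, and let $\mathbf e=(1,\dots,1)/\sqrt d$. If $g_t=\zeta\mathbf e$ for all $t$, both optimizers move by $-s\mathbf e$ at every step, where
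\[
s=\frac{\eta\zeta}{1+\zeta/(\epsilon\sqrt d)}\ge\frac{\eta\zeta}{2}>\frac{2\pi\zeta}{L}.
\]
Choose a positive integer $j$ with $\tau=s/(2\pi j)\in[\zeta/L,2\zeta/L]$. The function $f(x)=\zeta\tau\sin(\langle\mathbf e,x\rangle/\tau)$ is $L$-smooth, and $f(0)-f^*=\zeta\tau\le\Delta_1$. Its gradient equals $\zeta\mathbf e$ at every point $-(t-1)s\mathbf e$. Hence $\|\nabla f(x_t)\|^2=L\Delta_1/2$ for all $t$, which implies \eqref{eq:low1}--\eqref{eq:low3}.

\medskip\noindent
\textbf{Step 2: A rotating gradient sequence.}
From now on, $\lambda\le1$. Let $p=1/3$ for CAdam and $p=1/2$ for Adam. Define
\[
u_t=(1+\lambda N_t)^{-p},\qquad U=\sum_{t\le T}u_t^2,\qquad\zeta^2=\frac{\Delta_1}{1/L+360\eta U},
\]
and
\[
\theta_1=0,\qquad\theta_{t+1}=\theta_t+\lambda u_t,\qquad b_t=\zeta\,(-u_t,\cos\theta_t,\sin\theta_t).
\]
The sequence $u_t\le1$ is non-increasing. It satisfies $u_t-u_{t+1}\le\lambda u_t$, and $u_s\le(t/s)^pu_t$ for $s\le t$. In particular,
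\begin{equation}\label{eq:b}
\zeta^2\le\|b_t\|^2\le2\zeta^2,\qquad\|b_{t+1}-b_t\|\le2\zeta\lambda u_t.
\end{equation}
Let $\mu_t=n_t^{-1}\sum_{s\le t}\beta_1^{t-s}b_s$ be the corrected momentum of this sequence. We claim that
\begin{equation}\label{eq:mu}
\zeta u_t\le-\mu_{t,1}\le2\zeta u_t,\qquad\|(\mu_{t,2},\mu_{t,3})\|\le13\zeta u_t^{1/p-1},\qquad\|\mu_t\|\le15\zeta u_t.
\end{equation}

The lower bound on $-\mu_{t,1}$ follows from monotonicity of $u_s$. The weights $\beta_1^{t-s}$ are non-decreasing in $s$, so Chebyshev's sum inequality gives
\[
-\mu_{t,1}\le\frac\zeta t\sum_{s\le t}u_s\le\frac{\zeta u_t}{1-p}\le2\zeta u_t.
\]

For the other two coordinates we use the classical Kusmin--Landau argument. Write $e^{\mathrm i\theta_s}=c_s(e^{\mathrm i\theta_{s+1}}-e^{\mathrm i\theta_s})$, where
\[
c_s=\frac1{e^{\mathrm i\lambda u_s}-1}=-\frac12-\frac{\mathrm i}2\cot\frac{\lambda u_s}{2}.
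\]
The cotangent is positive and non-decreasing in $s$. Summation by parts gives, for every $a\le t$,
\[
\Big|\sum_{s=a}^te^{\mathrm i\theta_s}\Big|\le|c_a|+|c_t|+\sum_{s=a}^{t-1}|c_{s+1}-c_s|\le3|c_t|\le\frac{6}{\lambda u_t}.
\]
The sum $\sum_{s\le t}\beta_1^{t-s}e^{\mathrm i\theta_s}$ is a convex combination of these tail sums. By \eqref{eq:n}, the number $X=\|(\mu_{t,2},\mu_{t,3})\|/\zeta$ therefore satisfies $\lambda N_tX\le12/u_t$. Also $X\le1\le1/u_t$. Adding the two bounds gives $u_t^{-1/p}X\le13/u_t$. The last inequality in \eqref{eq:mu} follows because $1/p-1\ge1$.

\medskip\noindent
\textbf{Step 3: The trajectory.}
Choose an integer $k\ge4\zeta^2/(\epsilon u_T)^2$. Let $J:\mathbb R^3\to\mathbb R^{3k}$ be the isometry that repeats each coordinate $k$ times and divides by $\sqrt k$. Feed $g_t=Jb_t$ to the optimizer, starting at $0$.

Every entry of $g_t$ has absolute value at most $\epsilon u_T/2$. For any $\beta_2$, with or without AMSGrad, it follows that
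\begin{equation}\label{eq:h}
\eta(1-u_T/2)\le h_{t,i}\le\eta.
\end{equation}
The $k$ copies of a coordinate evolve identically, so $x_t=Jz_t$ for some $z_t\in\mathbb R^3$. Index the step sizes by these three groups. The $i$th entry of $\bar r_t=z_{t+1}-z_t$ is then $-h_{t,i}\mu_{t,i}$, or zero if it is masked.

The first coordinate $y_t=z_{t,1}$ is never masked, because $\mu_{t,1}$ and $b_{t,1}$ are both negative. By \eqref{eq:b}--\eqref{eq:h},
\[
y_{t+1}-y_t\ge\frac{\eta\zeta u_t}{2},\qquad\|\bar r_t\|\le30(y_{t+1}-y_t),\qquad\|b_{t+1}-b_t\|\le\frac L{240}(y_{t+1}-y_t).
\]
Since $y_t$ is increasing, $\|b_s-b_t\|\le\frac L{240}|y_s-y_t|$ for all $s,t\le T$. Define $\phi_1=0$ and $\phi_{t+1}=\phi_t+\langle b_t,\bar r_t\rangle$. Then
\[
|\phi_s-\phi_t-\langle b_t,z_s-z_t\rangle|\le\sum_{j=\min(s,t)}^{\max(s,t)-1}\|b_j-b_t\|\,\|\bar r_j\|\le\frac L8|y_s-y_t|^2.
\]
Lemma~\ref{lem:extend} thus applies to the triples with $t\le T$ and gives a function $\varphi$. Put $f(x)=\varphi(J^\top x)$. This function is $L$-smooth and satisfies $\nabla f(Jz_t)=Jb_t$. By induction on $t$, the actual run on $f$ agrees with the prescribed run up to time $T$. Consequently,
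\begin{equation}\label{eq:gap}
\min_{t\le T}\|\nabla f(x_t)\|^2\ge\zeta^2,\qquad f(0)-f^*\le\max_{t\le T}(-\phi_t)+\frac{\zeta^2}{L}.
\end{equation}

\medskip\noindent
\textbf{Step 4: The initial gap.}
We show that $-\phi_{j+1}\le360\eta\zeta^2U$ for every $j<T$. By \eqref{eq:gap} and the choice of $\zeta$, this gives $f(0)-f^*\le\Delta_1$.

For CAdam, $1/p-1=2$, and the claim follows directly from \eqref{eq:mu}:
\[
-\langle b_t,\bar r_t\rangle\le\eta\sum_{i=1}^3|\mu_{t,i}b_{t,i}|\le15\eta\zeta^2u_t^2.
\]

For Adam, we use the cancellation between downhill and uphill moves. By \eqref{eq:b}--\eqref{eq:h},
\begin{equation}\label{eq:adamwork}
-\langle b_t,\bar r_t\rangle\le\eta\langle\mu_t,b_t\rangle+\frac{\eta u_T}2\|\mu_t\|\|b_t\|\le\eta\langle\mu_t,b_t\rangle+15\eta\zeta^2u_t^2.
\end{equation}
Taking squared norms in $n_t\mu_t-b_t=(n_t-1)\mu_{t-1}$, with $\mu_0=0$, gives
\[
2\langle\mu_t,b_t\rangle=n_t\|\mu_t\|^2-\frac{(n_t-1)^2}{n_t}\|\mu_{t-1}\|^2+\frac{\|b_t\|^2}{n_t}.
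\]
Therefore
\[
2\sum_{t\le j}\langle\mu_t,b_t\rangle
\overset{\textbf{(I)}}{\le}n_j\|\mu_j\|^2+2\sum_{t<j}\|\mu_t\|^2+\sum_{t\le j}\frac{\|b_t\|^2}{n_t}
\overset{\textbf{(II)}}{\le}(225+450+8)\zeta^2U.
\]
Here:
\begin{itemize}
\item \textbf{(I)} telescopes the sum, using $(n_t-1)^2/n_t\ge n_{t-1}-2$.
\item \textbf{(II)} uses \eqref{eq:b} and \eqref{eq:mu}, the bound $n_ju_j^2\le ju_j^2\le U$, and the bound $1/n_t\le2/N_t\le4u_t^2$, which holds because $p=1/2$ and $\lambda\le1$.
\end{itemize}
Summing \eqref{eq:adamwork} now proves the claim, since $683/2+15\le360$.

\medskip\noindent
\textbf{Step 5: The rates.}
It remains to bound from below
\[
\zeta^2=\frac{L\Delta_1}{1+360\cdot960\,\lambda U}.
\]
For CAdam,
\[
U\le u_T^2\sum_{t\le T}(T/t)^{2/3}\le\frac{3T}{(1+\lambda N_T)^{2/3}},
\]
which gives \eqref{eq:low2}. Since $\lambda\le1$, it also gives $\lambda U\le3TN_T^{-2/3}$. As $TN_T^{-2/3}\ge1$, we obtain \eqref{eq:low1}. For Adam,
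\[
\lambda U=\sum_{t\le T}\frac{\lambda}{1+\lambda N_t}\le\sum_{t\le T}\frac1{N_t}\le\frac TN+\log(eT),
\]
which gives \eqref{eq:low3}.
\end{proof}

\end{document}
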